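# A Short Proof that Alternating Minimization Solves Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that alternating minimization with spectral initialization converges linearly to a rank-$k$ matrix $M$ from noiseless linear measurements. We assume the restricted isometry property with constant $\delta_{2k}\le \sigma_k^*/(3\|M\|_F)$, where $\sigma_k^*$ is the smallest nonzero singular value of $M$. This is weaker than the hypothesis of the main theorem of [Anon], which follows in full with contraction factors $3/20$. The proof compares two projections of the error matrix. It needs no formula for the updates, no orthonormalization of the iterates, and no bound on their singular values. The only outside result it uses is the optimality of the truncated SVD.

## 1 Introduction

Alternating minimization fits a low-rank matrix by writing it as a product of two thin factors and refitting one factor at a time. Each refit is a least squares problem. This note shows that, for matrix sensing, the orthogonality of the least squares residual is nearly all one needs to prove convergence.

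In **low-rank matrix sensing** [RFP07], we know a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ and the measurements $b=\mathcal A(M)$ of an unknown rank-$k$ matrix $M$. Writing $\dagger$ for the transpose, alternating minimization seeks $M$ through the problem

$$\min_{U\in\mathbb R^{m\times k},\ V\in\mathbb R^{n\times k}}\ \|\mathcal A(UV^\dagger)-b\|_2^2. \tag{1}$$

**The guarantee under RIP:** Let $\kappa=\sigma_1^*/\sigma_k^*$ be the condition number of $M$. Theorem 3.2 of [Anon] assumes the restricted isometry property (RIP) with $\delta_{2k}<1/(10k\kappa)$. It states that each update shrinks the distance to the corresponding singular subspace of $M$ by a constant factor. That paper describes the algorithm as a perturbed orthogonal iteration and defers the proof.

The earlier proofs closest to ours are the following.

1. Perturbed power method [JNS13]: Jain, Netrapalli and Sanghavi obtain the factor $1/4$ under the stronger hypothesis $\delta_{2k}<1/(100k\kappa^2)$. They introduce a QR-normalized algorithm and show that it produces the same subspaces. They then solve the normal equations using $nk\times nk$ block matrices, bound the deviation from a power step, and bound the inverse of the triangular QR factor. The initialization estimate comes from [JMD10].

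2. Rank-one arguments [LWB13, LS22]: For $k=1$, the normal equations and RIP give a short recursion for the angle between two vectors. Lee and Stöger [LS22] treat only this case. For higher rank, Lee, Wu and Bresler [LWB13] analyze a modified algorithm that concatenates subspaces.

Zhao, Wang and Liu [ZWL15] give another analysis, within a general framework that also covers gradient methods.

Here we prove the theorem of [Anon], for every rank and for the unmodified algorithm, under a weaker hypothesis. Three one-line inequalities, (6)–(8) below, replace the auxiliary algorithm, the block matrices and the QR estimate of [JNS13].

**Borrowed ideas:** Inequality (3) is the usual polarization consequence of RIP [Can08, CP11]. Inequalities (6) and (7) are the standard estimates for a least squares step in greedy recovery; see [Fou11] for vectors and [KC12, Lemma 9] for matrices. Initialization bounds linear in the RIP constant are also standard (see, e.g., [LHLZ20]). Working with subspaces in place of factors is advocated in [ORU17]. Our contribution is to join these ingredients through (8), which turns the least squares estimate directly into a bound on the next subspace.

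Section 2 recalls the algorithm, Section 3 states and proves the guarantee, and Section 4 concludes.

## 2 Alternating Minimization Algorithm

Write $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$, and let $\mathcal A^\dagger$ be the adjoint of $\mathcal A$. We analyze the same algorithm as [Anon].

**Algorithm 1** (input $\mathcal A$, $b$)

1. Let the columns of $U^0$ be top-$k$ left singular vectors of $\mathcal A^\dagger b$.
2. For $t=0,\dots,T-1$:
   - choose $V^{t+1}\in\operatorname{argmin}_{V\in\mathbb R^{n\times k}}\|\mathcal A(U^tV^\dagger)-b\|_2^2$;
   - choose $U^{t+1}\in\operatorname{argmin}_{U\in\mathbb R^{m\times k}}\|\mathcal A(U(V^{t+1})^\dagger)-b\|_2^2$.
3. Output $X=U^T(V^T)^\dagger$.

The guarantee below holds however ties are broken.

## 3 Theoretical Guarantees

**Definition 3.1** [RFP07]. The map $\mathcal A$ satisfies $2k$-RIP with constant $\delta=\delta_{2k}$ if every $X$ of rank at most $2k$ obeys

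$$\big|\,\|\mathcal A(X)\|_2^2-\|X\|_F^2\,\big|\le\delta\|X\|_F^2 .$$

**Theorem 3.2.** *Let $M=U^*\Sigma^*V^{*\dagger}$ be the thin SVD of a rank-$k$ matrix, with singular values $\sigma_1^*\ge\dots\ge\sigma_k^*>0$. Let $b=\mathcal A(M)$, where $\mathcal A$ satisfies $2k$-RIP with constant $\delta$, and assume*

$$\varepsilon:=\frac{\delta\|M\|_F}{\sigma_k^*}\le\frac13 .$$

*Then all iterates of Algorithm 1 have rank $k$, and for every $t\ge0$,*

$$\begin{aligned}\operatorname{dist}(V^{t+1},V^*)&\le\tfrac32\varepsilon\cdot\operatorname{dist}(U^t,U^*),\\ \operatorname{dist}(U^{t+1},U^*)&\le\tfrac32\varepsilon\cdot\operatorname{dist}(V^{t+1},V^*).\end{aligned}\tag{2}$$

Since $\|M\|_F\le\sqrt k\,\sigma_1^*$, the hypothesis $\delta<\sigma_k^*/(10k\sigma_1^*)$ of [Anon] gives $\varepsilon<1/10$. Theorem 3.2 of [Anon] therefore holds with the absolute constants $\alpha_U=\alpha_V=3/20$.

**Definition 3.3** [GL96]. Let $P_W$ denote the orthogonal projector onto the column span of $W$. If $W$ and $W^*$ have the same size and $W^*$ has $k$ orthonormal columns, set

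$$\operatorname{dist}(W,W^*)=\|(I-P_W)W^*\|_2 .$$

When $W$ has rank $k$, this is the principal angle distance $\|W_\perp^\dagger W^*\|_2$ used in [Anon]. When $W$ has smaller rank, some unit vector of $\operatorname{Span}(W^*)$ is orthogonal to $\operatorname{Span}(W)$, so the distance is $1$.

The idea of the proof is as follows. After we minimize over $V$, the error $R=M-UV^\dagger$ is almost orthogonal to $\operatorname{Span}(U)$. The part of $M$ that $V$ misses is a projection of $R$. But its columns lie in $\operatorname{Span}(U^*)$, which is close to $\operatorname{Span}(U)$. So that part can only be a small fraction of $R$.

**Proof of Theorem 3.2.**

*Preliminaries.* If all linear combinations of $Y$ and $Z$ have rank at most $2k$, then

$$|\langle\mathcal A(Y),\mathcal A(Z)\rangle-\langle Y,Z\rangle|\le\delta\|Y\|_F\|Z\|_F. \tag{3}$$

Indeed, by homogeneity we may take $\|Y\|_F=\|Z\|_F=1$. With $q(X)=\|\mathcal A(X)\|_2^2-\|X\|_F^2$, the left side is

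$$\tfrac14|q(Y+Z)-q(Y-Z)|\le\tfrac\delta4\big(\|Y+Z\|_F^2+\|Y-Z\|_F^2\big)=\delta.$$

Next, the identities $U^*=MV^*(\Sigma^*)^{-1}$ and $V^*=M^\dagger U^*(\Sigma^*)^{-1}$ give, for any $U$ and $V$,

$$\sigma_k^*\operatorname{dist}(U,U^*)\le\|(I-P_U)M\|_2,\qquad \sigma_k^*\operatorname{dist}(V,V^*)\le\|M(I-P_V)\|_2. \tag{4}$$

Finally, if the columns of $Z$ lie in $\operatorname{Span}(U^*)$, then $Z=U^*U^{*\dagger}Z$, and so

$$\|(I-P_U)Z\|_F\le\operatorname{dist}(U,U^*)\,\|Z\|_F. \tag{5}$$

*Initialization.* Let $Y=\mathcal A^\dagger b$. For unit vectors $u$ and $v$, (3) applies to $M$ and $uv^\dagger$ because $k+1\le2k$. It gives

$$u^\dagger(Y-M)v=\langle\mathcal A(M),\mathcal A(uv^\dagger)\rangle-\langle M,uv^\dagger\rangle\le\delta\|M\|_F .$$

Thus $\|Y-M\|_2\le\delta\|M\|_F$. The truncated SVD $P_{U^0}Y$ is at least as close to $Y$ in spectral norm as any rank-$k$ matrix [GL96, Theorem 2.5.3], and in particular as $M$. Hence

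$$\|(I-P_{U^0})M\|_2\le\|(I-P_{U^0})Y\|_2+\|Y-M\|_2\le2\delta\|M\|_F .$$

By (4), $\operatorname{dist}(U^0,U^*)\le2\varepsilon\le2/3$.

*One update.* Fix $U$ with $s:=\operatorname{dist}(U,U^*)\le2/3$. Let $V$ minimize (1) for this $U$, and put $R=M-UV^\dagger$.

The least squares residual $\mathcal A(R)$ is orthogonal to $\mathcal A(UW^\dagger)$ for every $W$, and therefore to $\mathcal A(P_UR)$. Every linear combination of $R$ and $P_UR$ is a left multiple of $R$, so it has rank at most $2k$. Now (3) gives $\|P_UR\|_F^2=\langle R,P_UR\rangle\le\delta\|R\|_F\|P_UR\|_F$, that is,

$$\|P_UR\|_F\le\delta\|R\|_F. \tag{6}$$

Since $(I-P_U)R=(I-P_U)M$, Pythagoras and (6) give

$$\sqrt{1-\delta^2}\,\|R\|_F\le\|(I-P_U)M\|_F. \tag{7}$$

Now let $Z=M(I-P_V)=R(I-P_V)$. The first expression shows that (5) applies to $Z$, and the second shows that $\|P_UZ\|_F\le\|P_UR\|_F$. So Pythagoras, (5) and (6) give

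$$\sqrt{1-s^2}\,\|Z\|_F\le\|P_UZ\|_F\le\delta\|R\|_F. \tag{8}$$

As $\delta\le\varepsilon\le1/3$ and $s\le2/3$, we have $(1-\delta^2)(1-s^2)\ge40/81>(2/3)^2$. Combining (7) and (8) therefore yields

$$\|M(I-P_V)\|_F\le\tfrac32\delta\,\|(I-P_U)M\|_F. \tag{9}$$

The left side is at least $\sigma_k^*\operatorname{dist}(V,V^*)$ by (4). The right side is at most $\frac32\delta s\|M\|_F$ by (5). Hence $\operatorname{dist}(V,V^*)\le\frac32\varepsilon s$.

*Induction.* An update of $U$ is an update of the above kind for the matrix $M^\dagger$ and the map $X\mapsto\mathcal A(X^\dagger)$, which have the same $\delta$ and $\varepsilon$. The initial distance is at most $2/3$ and $\frac32\varepsilon<1$. By induction, every distance is at most $2/3$ and (2) holds for all $t$. As the distances are below $1$, every iterate has rank $k$. ∎

The same inequalities give recovery of $M$ itself, at a rate that depends on $\delta$ alone.

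**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, the output after $T\ge1$ rounds satisfies*

$$\|M-X\|_F\le\left(\tfrac32\delta\right)^{2T-1}\|M\|_F .$$

**Proof.** By (5) and the initialization bound, $\|(I-P_{U^0})M\|_F\le\frac23\|M\|_F$. Apply (9), or its transpose, to each of the $2T-1$ updates leading to $V^T$. Then apply the transpose of (7) to the last update, using $\sqrt{1-\delta^2}\ge2/3$. ∎

We end with an example that is independent of the proof above. For $2\le k<\min(m,n)$, it shows that contraction can fail if the threshold $1/3$ is raised above $1$.

**Proposition 3.5.** *Let $M$ have rank $k<\min(m,n)$, and let $\sigma_k^*/\|M\|_F<\delta<1$. There is a map $\mathcal A$ satisfying $2k$-RIP with constant $\delta$, and a run of Algorithm 1, for which $\operatorname{dist}(U^0,U^*)=\operatorname{dist}(V^1,V^*)=1$.*

**Proof.** Choose orthonormal bases in which $M=\sum_{i\le k}\sigma_i^*e_ie_i^\dagger$. The matrices $N=M/\|M\|_F$ and $E=e_{k+1}e_{k+1}^\dagger$ are orthonormal. Hence the self-adjoint operator

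$$\mathcal G(X)=X+\delta\langle N,X\rangle E+\delta\langle E,X\rangle N$$

has its spectrum in $[1-\delta,1+\delta]$. Take $\mathcal A=\mathcal G^{1/2}$, viewed as a map into $\mathbb R^{mn}$. It satisfies RIP with constant $\delta$, and $\mathcal A^\dagger b=M+\delta\|M\|_FE$. Since $\delta\|M\|_F>\sigma_k^*$, we may take the columns of $U^0$ to be $e_1,\dots,e_{k-1},e_{k+1}$.

With $R=M-U^0V^\dagger$, the objective equals $\|R\|_F^2+2\delta\langle N,R\rangle\langle E,R\rangle$. The product $U^0V^\dagger$ ranges over all matrices supported on rows $1,\dots,k-1,k+1$. Its off-diagonal entries only add their squares to the objective, so the optimal product is diagonal. Its $k$-th row is zero, hence so is its $k$-th column, which means $(V^1)^\dagger e_k=0$. Both $U^0$ and $V^1$ are thus orthogonal to $e_k$, and both distances equal $1$. ∎

## 4 Conclusion

When $\delta_{2k}\le\sigma_k^*/(3\|M\|_F)$, each least squares update multiplies the norm of the part of $M$ outside the current subspace by at most $\frac32\delta_{2k}$. This inequality, (9), yields both the principal angle contraction stated in [Anon] and linear convergence to $M$. The argument applies RIP to error matrices that need not be incoherent. It therefore does not cover matrix completion, which [Anon] mentions without stating a theorem.
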